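# Hypergraphic Relaxations and a 1.345-Approximation for Steiner Tree in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best approximation algorithms for the *Steiner tree* problem enumerate all small sets of terminals, usually as the variables of a linear program. Their running times are therefore polynomials of very high degree. Feldmann, Könemann, Olver and Sanità avoided this enumeration for the *hypergraphic* relaxation (HYP) in graphs without a Steiner claw.

We avoid it in all graphs. For every fixed $\varepsilon>0$, we solve HYP within a factor $1+\varepsilon$ in deterministic near-linear time. We do the same for the recent set partitioning relaxation of Li, Zeng, Zhang and Zhang, which is defined on instances whose terminal distances lie in a bounded range.

Two deterministic near-linear time algorithms for arbitrary instances follow. The first finds a Steiner tree of cost at most $1.345$ times the optimum, which is below $\ln 4$. The second uses the integrality gap bound of Li et al. to estimate the optimum *value* within a factor $1.288+\varepsilon$. The constants in these running times, including the exponents of the logarithms, are very large.

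## 1 Introduction

The input to the Steiner tree problem is a connected undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, positive rational edge costs, and a set $R\subseteq V$ of at least two *terminals*. We seek a cheapest tree containing $R$, and denote its cost by $\mathrm{opt}$.

A minimum spanning tree of $R$ in the shortest path metric is a 2-approximation. Mehlhorn [18] computes it, together with a tree in $G$ of no greater cost, in time $O(m+n\log n)$. Zelikovsky [26] was the first to beat the factor 2. Byrka et al. [7] reached $\ln 4+\varepsilon\approx 1.386$ by rounding the hypergraphic relaxation HYP; see also [13, 24]. Hajiaghayi and Hajiaghayi [14] recently went slightly below $\ln4$. Li, Zeng, Zhang and Zhang [16] obtained $1.288$ by rounding a new relaxation, which we call PART. Each of these improvements enumerates terminal sets of some constant size $k$, and $k$ has to be large for the better ratios. Near-linear time approximation schemes exist in doubling metrics [4]. For general graphs, we know of no published near-linear time algorithm with a ratio below 2.

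Feldmann et al. [11] identified the solution of HYP as the obstacle to a fast algorithm. They proposed to solve the compact bidirected cut relaxation (BCR) and to extract components from its solution. They proved that this loses nothing if no Steiner vertex has three Steiner neighbours. In general the two optima can differ by a factor approaching $6/5$ [25], and the best published bound on the integrality gap of BCR is $1.898$ [8, 20].

We also extract components from flows. We use many simple flow problems, each of which yields a batch of components of one fixed shape. This works in every graph, and for PART as well as HYP.

### 1.1 Hypergraphic and set partitioning LPs for Steiner trees

A *component* $C$ is a tree with at least two leaves whose inner nodes have degree three. Its nodes are labelled by vertices of $G$, and its leaves carry distinct terminals, which form the set $R(C)$. Each edge has a length that is at least the distance between the labels of its ends. The total length is $\mathrm{cost}(C)$. A *$k$-component* has at most $k$ leaves. Any tree in $G$ spanning two or more terminals gives a component on them of no greater cost, after pruning, suppressing nodes of degree two and adding edges of length zero. Our algorithms output components in this concise form.

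Let $\Pi$ be a partition of $R$ and let $\mathcal X$ be a family of subsets of $R$. Merge all parts of $\Pi$ that meet a common member of $\mathcal X$, and let $\mathrm{rk}_\Pi(\mathcal X)$ be the decrease in the number of parts. This is a rank in a graphic matroid. It is monotone and submodular in $\mathcal X$, and it does not decrease when $\Pi$ is refined. We identify $C$ with $R(C)$ in this notation. We use the partition form of HYP [15]:

$$\min\ \sum_C x_C\,\mathrm{cost}(C)\quad\text{s.t.}\quad \sum_C x_C\,\mathrm{rk}_\Pi(C)\ge|\Pi|-1\ \ \forall\,\Pi,\qquad x\ge0.\tag{HYP}$$

Its optimum $\mathrm{hyp}$ equals that of the subtour and directed forms [10], and is strongly NP-hard to compute exactly [13].

Call an instance *$\rho$-bounded* if any two terminals are at distance at least 1, and every terminal is within distance $\rho$ of a given root $r\in R$. Put $U=R\setminus\{r\}$. A *group* is a nonempty set $J\subseteq U$ with $|J|\le k$, and $c_J$ is the least cost of a tree containing $J\cup\{r\}$. For a vector $x$ indexed by groups, let

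$$\mu(B)=\sum_{J\cap B\neq\emptyset}x_J,\qquad \sigma(B)=\sum_{J\supseteq B}x_J .$$

The relaxation of Li et al. [16] is

$$\begin{aligned}\min\ \sum_J c_Jx_J\quad\text{s.t.}\quad&\textstyle\sum_{J\ni i}x_J=1&&\forall\, i\in U\\ &\mu(B)+\sigma(B)\ge2&&\forall\text{ groups }B\\ &x\ge0.\end{aligned}\tag{PART}$$

Every partition of $U$ into groups is feasible. A vector $x\ge 0$ satisfying the equations is a *fractional partition*. When we compute one, each group $J$ in its support comes with a component on $J\cup\{r\}$. We write $\mathrm{cost}(x)$ for the objective evaluated with the costs of these components.

### 1.2 Our contributions

We count operations on real numbers at unit cost. *Near-linear* means $O(m\log^a n)$ for a constant $a$. Our first result removes the obstacle described in [11].

**Theorem 1.** *For any instance and any $\varepsilon\in(0,1]$, a feasible solution to HYP of cost at most $(1+\varepsilon)\,\mathrm{hyp}$ can be computed deterministically in time $2^{2^{O(1/\varepsilon)}}m\log^{O(1)}n$. The exponent of the logarithm is an absolute constant.*

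The inequalities of PART raise a further difficulty. They reward a group for containing *all* of a prescribed set $B$. Pricing the groups therefore seems to need a separate Steiner tree computation for each of many sets $B$. We show that it does not.

**Theorem 2.** *Fix $\rho\ge1$, $k\ge1$ and $\varepsilon\in(0,1]$. On $\rho$-bounded instances, a feasible solution to PART of cost at most $1+\varepsilon$ times the optimum can be computed in deterministic near-linear time. Each terminal lies in $O(\log n)$ groups of its support. The exponent of the logarithm in the running time depends on $\rho$, $k$ and $\varepsilon$.*

Our main consequence needs no assumption on the instance.

**Theorem 3.** *Fix $\varepsilon>0$. For any Steiner tree instance, the following can be computed in deterministic near-linear time:*

*(a) a Steiner tree of cost at most $1.345\,\mathrm{opt}$;*

*(b) a number between $\mathrm{opt}$ and $(1.288+\varepsilon)\,\mathrm{opt}$.*

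Part (b) matches the ratio of [16] up to $\varepsilon$, and uses their bound on the integrality gap of PART. Part (a) does not match it. Li et al. state their guarantee for the rounding of an optimal LP solution, while ours is only nearly optimal. We therefore prove the bound $1.345$ for every feasible solution. Any better bound of this kind (Definition 11) improves part (a) by the same proof.

All three theorems rest on a routine that packs cheap components using approximate transshipment. The near-linear time algorithms for that problem [2, 17, 21] build on work of Sherman [22]. We also use colour coding [1], a variant of random separation [9], and multiplicative weights [3, 12]. The rounding process and the reduction to bounded instances come from [16].

**Outline of the article.** Section 2 gives the packing routine. Sections 3 and 4 prove Theorems 1 and 2, and can be read independently of each other. Theorem 3 is proved in Section 5. Section 6 discusses what remains open.

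## 2 Packing cheap components

**Definition 4.** A *pattern* consists of:

- a tree $P$ with leaves $0,1,\dots,q$, where $1\le q\le k$, whose inner nodes have degree three;
- pairwise disjoint sets $A_0,\dots,A_q\subseteq R$;
- for each $i\ge1$, a partition of $A_i$ into *cells*.

A *copy* of the pattern is a component with underlying tree $P$ in which each leaf $i$ has its label in $A_i$. Two copies are *disjoint* if, for each $i\ge1$, their labels at leaf $i$ lie in different cells.

Disjoint copies may share vertices and edges of $G$.

**Lemma 5.** *Given a pattern, $\Lambda>0$ and $\gamma\in(0,1/4]$, we can compute pairwise disjoint copies, each of cost at most $(1-\gamma/2)\Lambda$, in time $(k/\gamma)^{O(1)}m\log^{O(1)}n$. If there are $M^*$ pairwise disjoint copies, each of cost at most $(1-2\gamma)\Lambda$, then at least $\gamma M^*/(4k)$ are returned.*

We use the following result of Rozhoň et al. [21, Theorem 1.1 and Definition 2.2]. Take a connected undirected graph with polynomially bounded positive integer lengths, and a real demand vector $b$ with sum zero. In deterministic time $\eta^{-2}m\log^{O(1)}n$, one can find a flow meeting $b$ and a vertex potential $\psi$ that is 1-Lipschitz for the graph distance, such that the flow costs at most $(1+\eta)\langle\psi,b\rangle$.

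*Proof of Lemma 5.* Assume that no $A_i$ is empty. We run the procedure below for every power of two $M\le n$ and keep the largest output. For the analysis, take $M^*/2<M\le M^*$.

Let $\eta=\gamma/(5k)$. Round each edge cost up to a multiple of $\Lambda/(2\lceil n/\eta\rceil)$ and cap it at $\Lambda$. Add an apex joined to every vertex by an edge of length $\Lambda/2$, and call the result $G'$. Distances grow by at most $\eta\Lambda$. A path of length less than $\Lambda$ between vertices of $V$ uses neither the apex nor a capped edge. Its length is therefore at least the distance of its ends in $G$.

*Placing the nodes fractionally.* For each node $a$ of $P$ we maintain a probability distribution $\nu_a$. It lives on $A_a$ if $a$ is a leaf, and on $V$ otherwise. A cell $K$ of $A_i$ is *overloaded* if $\nu_i(K)>1/M$. Let $\mathrm{exc}(\nu)$ be the sum of $\nu_i(K)-1/M$ over all overloaded cells.

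In each round and for each edge $ab$ of $P$, solve the transshipment problem in $G'$ with demand $\nu_a-\nu_b$. Let $\psi_{ab}$ be the potential, shifted to vanish at the apex, so that $|\psi_{ab}|\le\Lambda/2$. Let $F$ be the total cost of these flows plus $\Lambda\,\mathrm{exc}(\nu)$. Define the affine function

$$L(\nu')=\sum_{ab}\langle\psi_{ab},\nu'_a-\nu'_b\rangle+\Lambda\sum_{i\ge1}\ \sum_{K\subseteq A_i\text{ overloaded}}\bigl(\nu'_i(K)-1/M\bigr).$$

Then $F\le(1+\eta)L(\nu)$, and each entry of $\nu'$ has a coefficient of absolute value at most $3\Lambda/2$. Update each $\nu_a$ by multiplicative weights, with these coefficients as losses. After $O(\eta^{-2}\log n)$ rounds, each node has average regret at most $\eta\Lambda$ [3].

Let $\nu^*_a$ be the distribution of the label of $a$ in a uniformly random one of $M$ disjoint copies of cost at most $(1-2\gamma)\Lambda$. No cell has mass above $1/M$ under $\nu^*$. The tree $P$ has at most $2k$ nodes and the potentials are Lipschitz, so $L(\nu^*)\le(1-2\gamma+2k\eta)\Lambda$ in every round. Hence the round with the smallest $F$ has

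$$F\le(1+\eta)(1-2\gamma+4k\eta)\Lambda\le(1-\gamma)\Lambda .\tag{1}$$

*Extracting copies.* Decompose each flow of this round into $O(m)$ paths, discarding cycles. Dynamic trees give the ends, lengths and amounts of the paths in time $O(m\log n)$ [23]. Add a trivial path of amount $\min\{\nu_a(v),\nu_b(v)\}$ at each vertex $v$. The paths now form a coupling of $\nu_a$ and $\nu_b$.

Glue these couplings along $P$, one edge at a time. Suppose $a$ is already labelled and we add the edge $ab$. For each vertex $v$, the partial labellings that put $a$ at $v$ have total mass $\nu_a(v)$, and so do the paths that start at $v$. Match the two lists in order, splitting an entry when necessary. This produces no more entries than the two lists had together. We end with a distribution on $O(km)$ labelled trees, with marginals $\nu_a$ and expected length at most $F-\Lambda\,\mathrm{exc}(\nu)$.

Call such a tree *cheap* if its length is at most $(1-\gamma/2)\Lambda$. Cheap trees are copies of the pattern. Greedily choose a maximal disjoint family $\mathcal M$ of them and return it.

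Let $g$ be the total mass of the cheap trees. Each of them shares a cell with a member of $\mathcal M$, so $g\le k|\mathcal M|/M+\mathrm{exc}(\nu)$. Thus

$$F/\Lambda\ \ge\ (1-\gamma/2)(1-g)+\mathrm{exc}(\nu)\ \ge\ 1-\gamma/2-k|\mathcal M|/M .$$

With (1), this gives $|\mathcal M|\ge\gamma M/(2k)\ge\gamma M^*/(4k)$. ∎

## 3 Solving HYP

Let $W$ be any spanning tree on $R$ with weights $w\ge0$. Its edges need not belong to $G$. Let $u(s,t)$ be the largest weight on its $s$–$t$ path, and let $\Pi_\theta$ be the partition into classes of the relation $u\le\theta$. Then $w(W)=\int_0^\infty(|\Pi_\theta|-1)\,d\theta$. For a family $\mathcal C$ of components, define

$$\mathrm{drop}_W(\mathcal C)=\int_0^\infty\mathrm{rk}_{\Pi_\theta}(\mathcal C)\,d\theta .$$

Let $W/\mathcal C$ be a minimum spanning tree after edges of weight zero are added inside each $R(C)$, $C\in\mathcal C$. Its weight is $w(W)-\mathrm{drop}_W(\mathcal C)$.

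Integrating the constraints of HYP gives the bridge lemma of [7]: every feasible $x$ satisfies

$$\sum_C x_C\,\mathrm{drop}_W(C)\ge w(W).\tag{2}$$

### 3.1 Finding many components at once

By (2), if $w(W)>\mathrm{hyp}$ then some component has a drop larger than its cost. We need a whole batch of such components.

**Lemma 6.** *For $\eta\in(0,1]$ there are $k=2^{O(1/\eta)}$ and $f=2^{O(k^2\log k)}$ with the following property, where $\delta=1/(f\log^2n)$. Given $W$, we can compute a family $\mathcal C$ of at most $|R|$ $k$-components in time $f\,m\log^{O(1)}n$. If $w(W)\ge(1+\eta)\,\mathrm{hyp}$, then*

$$\mathrm{drop}_W(\mathcal C)\ge\mathrm{cost}(\mathcal C)+\delta\, w(W).\tag{3}$$

*Proof.* Put $\gamma=\eta/20$ and $k=2^{\lceil1/\gamma\rceil}$, and assume $w(W)\ge(1+\eta)\,\mathrm{hyp}$.

*A good family exists.* Start with $\mathcal C^*=\emptyset$. While some $k$-component has $\mathrm{cost}(C)<(1-4\gamma)\,\mathrm{drop}_{W/\mathcal C^*}(C)$, add it to $\mathcal C^*$. Let $W^*=W/\mathcal C^*$ at the end.

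By Borchers and Du [6], the terminals of any component $C$ can be connected by $k$-components of total cost at most $(1+\gamma)\,\mathrm{cost}(C)$. Drop is subadditive, so (2) yields

$$w(W^*)\le\frac{1+\gamma}{1-4\gamma}\,\mathrm{hyp}\le(1-\gamma)\,w(W).$$

Hence $d^*=\mathrm{drop}_W(\mathcal C^*)$ satisfies $d^*\ge\gamma\, w(W)$ and $\mathrm{cost}(\mathcal C^*)\le(1-4\gamma)d^*$.

*Assigning the drop to terminals.* List the terminals, starting from an arbitrary one. Repeatedly take an edge of $W^*$ from a listed terminal to an unlisted one. If it is an edge of $W$, list its other end. Otherwise it lies inside $R(C)$ for some $C\in\mathcal C^*$. In that case, list all unlisted terminals of $C$ and call them its *tails*. Call the listed end of the edge its *head*.

For each terminal $t$ except the first, let $p(t)$ be the minimum of $u(s,t)$ over all earlier $s$. We have $p(t)>\theta$ exactly when $t$ comes first in its part of $\Pi_\theta$. Therefore $\sum_tp(t)=w(W)$. A terminal listed through an edge $e$ of $W$ has $p(t)\le w(e)$, so these terminals contribute at most $w(W^*)$. If $p(C)$ is the sum of $p(t)$ over the tails of $C$, it follows that $\sum_Cp(C)\ge d^*$. By the definition of $p$,

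$$u(s,t)\ge\min\{p(s),p(t)\}\ \text{ for distinct tails }s,t,\qquad u(h,t)\ge p(t)\ \text{ for a tail }t\text{ with head }h.\tag{4}$$

Call $C$ *good* if $\mathrm{cost}(C)\le(1-3\gamma)p(C)$ and $p(C)\ge\gamma^2w(W)/(2n)$. The components that fail the first condition have total $p$-value at most $\frac{1-4\gamma}{1-3\gamma}d^*\le(1-\gamma)d^*$. At most $n$ components have tails. So the good components have total $p$-value at least $\gamma^2w(W)/2$.

For a good $C$, choose $D=2^{-i}w(W)$ with $i$ an integer and $D\le p(C)<2D$. Round the value of each tail down to a multiple of $\gamma D/k$. Prune $C$ to its head, which becomes leaf 0, and to the tails with positive rounded values $p_1\ge\dots\ge p_q$. Then $\Lambda=\sum_ip_i\ge(1-\gamma)p(C)$, so the pruned component costs at most $(1-2\gamma)\Lambda$. Its *signature* consists of its underlying tree and $(p_1,\dots,p_q)$. There are $2^{O(k\log k)}\log n$ possible signatures, and we can enumerate them without knowing $\mathcal C^*$.

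*From signatures to patterns.* Fix a signature. For $1\le j\le q$, let $\mathcal P_j$ be the partition into classes of the relation $u<p_j$. It becomes finer as $j$ grows. Consider a colouring of the pairs $(j,K)$, $K\in\mathcal P_j$, with colours $0,\dots,q$. Let $A_i$ be the set of terminals whose part in $\mathcal P_j$ has colour $i$ for every $j\ge\max\{i,1\}$. The cells of $A_i$ are its intersections with the parts of $\mathcal P_i$. This defines a pattern.

We claim that any $M$ disjoint copies have joint drop at least $M\Lambda$. Fix $j$. The labels of their leaves $1,\dots,j$ lie in $jM$ different parts of $\mathcal P_j$. For equal leaf indices this follows from disjointness, and for different indices from the colours. Each of these parts has a nonzero colour and is joined to a part of colour 0. So the copies have rank at least $jM$ over $\mathcal P_j$, and hence over $\Pi_\theta$ for every $\theta<p_j$. Integrating over $\theta$ proves the claim.

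Conversely, take a good component with this signature. By (4), its leaves $0,\dots,j$ lie in different parts of $\mathcal P_j$. It is therefore a copy as soon as at most $k^2$ distinct pairs receive prescribed colours. Again by (4), the good components that become copies are pairwise disjoint.

By [19], in time $2^{O(k^2)}n\log n$ one can construct $2^{O(k^2)}\log n$ maps from the pairs to $\{1,\dots,k^2\}$, such that any set of at most $k^2$ pairs is mapped injectively by one of them. Compose these with all maps to the colours. Every good component with this signature becomes a copy under one of the resulting $2^{O(k^2\log k)}\log n$ colourings.

By averaging, some signature and colouring admit $M^*$ disjoint copies of cost at most $(1-2\gamma)\Lambda$, with

$$M^*\Lambda\ge w(W)\big/\bigl(2^{O(k^2\log k)}\log^2n\bigr).$$

Apply Lemma 5 to every signature and colouring, and return the family whose drop exceeds its cost by the most. By the claim, this excess is at least $\frac{\gamma M^*}{4k}\cdot\frac{\gamma\Lambda}{2}$, which proves (3). ∎

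### 3.2 The algorithm

A direct use of multiplicative weights, as in [12], would keep one weight for each partition. We keep a single spanning tree.

Let $\eta=\varepsilon/10$ and $T=\lceil\eta^{-2}\ln(2n)\rceil$. Each edge of $W$ has an integer *level* $j\ge0$ and weight $(1+\eta)^{-j}$. To *charge* a component $C$, first find, for each pair $s,t\in R(C)$, the least level on the $s$–$t$ path in $W$. Then add an edge $st$ one level higher for every pair. Finally, replace $W$ by a spanning tree of maximum total level. With dynamic trees this takes time $O(k^2\log n)$.

**Algorithm 1** (solving HYP, given a guess $\Gamma$ for $\mathrm{hyp}$).

1. Let $x=0$, and let $W$ be any spanning tree on $R$ with all levels 0.
2. While $w(W)>(1+\eta)^{-T}$:
   - Apply Lemma 6 to a copy of $W$ scaled to total weight $(1+\eta)\Gamma$. Abort if (3) fails.
   - Charge the returned components one after another, and increase $x_C$ by $1/T$ for each.
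3. Output $x$.

### 3.3 Correctness and efficiency of the algorithm

Let $\mathcal Q_j$ be the partition of $R$ formed by the edges of level at least $j$. When $C$ is about to be charged, let $\mathcal X_j$ be the partition that $\mathcal Q_j$ induces on $R(C)$. For each $j\ge1$, the charge merges the parts of $\mathcal Q_j$ along the sets of $\mathcal X_{j-1}$.

**Lemma 7.** *If Algorithm 1 does not abort, its output is feasible for HYP.*

*Proof.* Fix $\Pi$, and consider $\Psi=\sum_{j\ge1}\mathrm{rk}_\Pi(\mathcal Q_j)$. Initially $\Psi=0$. At the end all levels are at least $T$, so $\Psi\ge T(|\Pi|-1)$.

Every set of $\mathcal X_j$ lies in a set of $\mathcal Q_j$ and in a set of $\mathcal X_{j-1}$. By submodularity, charging $C$ increases the $j$th term of $\Psi$ by

$$\mathrm{rk}_\Pi(\mathcal Q_j\cup\mathcal X_{j-1})-\mathrm{rk}_\Pi(\mathcal Q_j)\ \le\ \mathrm{rk}_\Pi(\mathcal X_{j-1})-\mathrm{rk}_\Pi(\mathcal X_j).$$

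The right-hand sides telescope to $\mathrm{rk}_\Pi(\mathcal X_0)=\mathrm{rk}_\Pi(C)$. Summing over all charges gives $T\sum_Cx_C\,\mathrm{rk}_\Pi(C)\ge T(|\Pi|-1)$. ∎

**Lemma 8.** *Charging the members of a family $\mathcal C$ in any order decreases $w(W)$ by at least $\frac{\eta}{1+\eta}\,\mathrm{drop}_W(\mathcal C)$.*

*Proof.* Consider one component $C$, and put $n_j=|\mathcal X_j|-|\mathcal X_{j-1}|$. Then $\mathrm{drop}_W(C)=\sum_{j\ge1}n_j(1+\eta)^{-(j-1)}$. The charge decreases $|\mathcal Q_j|$ by $n_j$, so the number of edges of level at least $j$ grows by $n_j$. The weight therefore falls by

$$\sum_{j\ge1}n_j\bigl((1+\eta)^{-(j-1)}-(1+\eta)^{-j}\bigr)=\tfrac{\eta}{1+\eta}\,\mathrm{drop}_W(C).$$

Now suppose that a subfamily $\mathcal C'$ has been charged. Every new edge lies inside a member of $\mathcal C'$. So each partition $\Pi_\theta$ of the current tree refines that of $W/\mathcal C'$. The next component $C$ thus has current drop at least $\mathrm{drop}_W(\mathcal C'\cup\{C\})-\mathrm{drop}_W(\mathcal C')$. These differences sum to $\mathrm{drop}_W(\mathcal C)$. ∎

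*Proof of Theorem 1.* By (3) and Lemma 8, an iteration that charges $\mathcal C$ multiplies $w(W)$ by at most

$$\exp\Bigl(-\frac{\eta}{1+\eta}\Bigl(\frac{\mathrm{cost}(\mathcal C)}{(1+\eta)\Gamma}+\delta\Bigr)\Bigr).$$

Before the last iteration, $\ln w(W)$ has fallen by at most $\ln n+\eta T\le(1+\eta)\eta T$. Hence there are $O(T/\delta)$ iterations, and all families except the last cost at most $(1+\eta)^3\,\Gamma T$ together. The last costs at most $(1+\eta)\Gamma$ by (3). So $x$ costs at most $(1+\eta)^4\,\Gamma$.

Let $\mathrm{mst}$ be the cost of a minimum spanning tree of $R$ in the shortest path metric. With respect to this tree, each component has drop at most twice its cost. So (2) gives $\mathrm{mst}/2\le\mathrm{hyp}\le\mathrm{mst}$. Try $\Gamma=(1+\eta)^i\,\mathrm{mst}/2$ for $i=0,1,\dots$. A run with $\Gamma\ge\mathrm{hyp}$ cannot abort. Thus $O(1/\eta)$ runs suffice, and the first successful one has cost at most $(1+\eta)^5\,\mathrm{hyp}\le(1+\varepsilon)\,\mathrm{hyp}$. ∎

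## 4 Solving PART

In this section the instance is $\rho$-bounded, $N=|U|$ and $\eta=\varepsilon/(16\rho k^2)$. Constants in $O(\cdot)$ may depend on $\rho$, $k$ and $\varepsilon$. Open balls of radius $1/2$ around the terminals are disjoint, so $c_J\ge|J|/2$. Hence the optimum $\mathrm{part}$ of PART is at least $N/2$.

### 4.1 Some properties of the constraints

For a fractional partition $x$, let $\mathrm{viol}_B(x)=2-\mu(B)-\sigma(B)$. This lies in $[-k,1]$, and it is zero if $|B|\le2$. For $|B|\ge3$, define

$$\mathrm{pen}_B(J)=|J\cap B|-[\![J\cap B\ne\emptyset]\!]-[\![B\subseteq J]\!],$$

where $[\![\cdot]\!]$ is the indicator of a statement. Then

$$\mathrm{viol}_B(x)=\sum_Jx_J\,\mathrm{pen}_B(J)-(|B|-2).\tag{5}$$

The function $\mathrm{pen}_B$ is nonnegative and vanishes on singletons. It is also *superadditive*: for disjoint $S$ and $S'$,

$$\mathrm{pen}_B(S)+\mathrm{pen}_B(S')\le\mathrm{pen}_B(S\cup S').\tag{6}$$

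Indeed, equality holds if one of the two sets misses $B$. Otherwise neither contains $B$, and the left side is $|(S\cup S')\cap B|-2$.

Lemma 5 cannot force particular terminals into the same copy. By (6) it does not have to, since separating them never increases the penalty. The next lemma makes this precise.

**Lemma 9.** *Let $H$ be a graph on $U$ with degrees at most $\Delta$, where $\Delta\ge2$. Let $\mathrm{val}$ be a function on groups that can be evaluated in time $\Delta^{O(1)}$ and satisfies:*

1. *$\mathrm{val}(S)\le\rho|S|$;*
2. *$\mathrm{val}(S\cup S')\le\mathrm{val}(S)+\mathrm{val}(S')$ for disjoint $S,S'$, with equality if no edge of $H$ joins them.*

*There are a constant $\beta>0$ and a factor $\kappa=(\Delta\log n)^{O(1)}$ such that, in time $\kappa m$, we can find pairwise disjoint groups $J$, each with a component on $J\cup\{r\}$ of cost at most $\mathrm{val}(J)-\beta$. If there are $M^*$ pairwise disjoint groups with $c_J\le\mathrm{val}(J)-\eta$, then at least $M^*/\kappa$ groups are found.*

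*Proof.* Let $J$ be one of the $M^*$ groups. Take a cheapest component on $J\cup\{r\}$, with $r$ at leaf 0 and $J$ at leaves $1,\dots,q$. For a set $S$ of leaf indices, write $J_S$ for the corresponding terminals. The *type* of $J$ consists of:

- the underlying tree;
- the partition $I_1,\dots,I_s$ of $\{1,\dots,q\}$ given by the connected components of $H[J]$;
- for each nonempty $S$ contained in some $I_j$, the value $\tau(S)$ obtained by rounding $\mathrm{val}(J_S)$ down to a multiple of $\eta/(2k)$.

Since $\mathrm{val}(J)>0$, the two assumptions give $|\mathrm{val}(J_S)|\le\rho k$. So there are $O(1)$ types.

For a type, let $\Lambda$ be the minimum of $\sum_{S\in\mathcal S}\tau(S)$ over all partitions $\mathcal S$ of $\{1,\dots,q\}$ that refine $I_1,\dots,I_s$. By assumption 2, the type of $J$ has

$$\Lambda\ge\mathrm{val}(J)-\eta/2\ge c_J+\eta/2 .$$

Also $\Lambda\le\rho k$. Thus $c_J\le(1-2\gamma)\Lambda$ for $\gamma=\eta/(4\rho k)$. We only consider types with $\Lambda\ge\eta/2$.

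A *clump* is a sequence of at most $k$ distinct terminals that induces a connected subgraph of $H$. Two clumps *touch* if they share a terminal or are joined by an edge of $H$. There are $N\Delta^{O(1)}$ clumps, and each touches $\Delta^{O(1)}$ others. Number them consecutively.

Choose a type, a prime $p$, and distinct residues $a_1,\dots,a_s$ modulo $p$. A clump is *picked* if its number has one of these residues. Let $\mathcal A_j$ be the set of clumps $Q$ such that:

- $Q$ has residue $a_j$ and length $|I_j|$;
- $Q$ touches no other picked clump;
- with its entries indexed by $I_j$, it has $\mathrm{val}(Q_S)\ge\tau(S)$ for all nonempty $S\subseteq I_j$.

For $i\in I_j$, let $A_i$ consist of the entries with index $i$ of the clumps in $\mathcal A_j$. With $A_0=\{r\}$ and singleton cells, this is a pattern.

Consider any copy, with terminal set $J'\cup\{r\}$. Split $J'$ according to the clumps from which its terminals come. No edge of $H$ joins two of these pieces, and their index sets refine $I_1,\dots,I_s$. The equality case of assumption 2 gives $\mathrm{val}(J')\ge\Lambda$. So every copy returned by Lemma 5 costs at most $\mathrm{val}(J')-\beta$, where $\beta=\gamma\eta/4$.

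It remains to show that $J$ gives a copy for some choice. Let $Q_1,\dots,Q_s$ be its clumps, which do not touch one another. These and the clumps touching them form a set of size $\Delta^{O(1)}$. The pairwise differences of their numbers have $\Delta^{O(1)}\log n$ prime factors in total. So some prime $p\le(\Delta\log n)^{O(1)}$ gives them all distinct residues. Taking $a_j$ to be the residue of $Q_j$ ensures $Q_j\in\mathcal A_j$ for every $j$.

There are $(\Delta\log n)^{O(1)}$ choices in all, so one of them serves $M^*/(\Delta\log n)^{O(1)}$ of the given groups. Apply Lemma 5 to each choice and keep the largest output. ∎

### 4.2 Sparse solutions for fixed penalties

The graph $H$ will be built from earlier solutions. It is therefore important that the sparsity in the next lemma does not depend on $\Delta$. The proof is a price adjustment in the spirit of auction algorithms [5].

**Lemma 10.** *Let $H$ be as in Lemma 9. Let $y\ge0$ be supported on groups $B$ with $|B|\ge3$ that are cliques of $H$. In time $m(\Delta\log n)^{O(1)}$ we can compute a fractional partition $x$ with*

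$$\mathrm{cost}(x)+\sum_By_B\,\mathrm{viol}_B(x)\le\mathrm{part}+\eta(\rho+3)N .$$

*Each terminal lies in $O(1)$ groups of its support, independently of $\Delta$.*

*Proof.* Put $\mathrm{pen}=\sum_By_B\,\mathrm{pen}_B$. A component $C$ on $J\cup\{r\}$ has *gain* $\rho|J|-\mathrm{pen}(J)-\mathrm{cost}(C)$. Let $D_0=\lceil\rho k/\eta\rceil$ and $D=\lceil D_0/\eta\rceil$, and define the price function $\pi(s)=\eta\max\{0,s-D+D_0\}$.

We maintain a multiset $\mathcal M$ of such components, initially empty. Let $n_i$ be the number of members containing $i\in U$. The function

$$\mathrm{val}(J)=\rho|J|-\mathrm{pen}(J)-\sum_{i\in J}\pi(n_i)$$

satisfies the assumptions of Lemma 9, by (6) and because each $B$ is a clique. Repeat the following steps.

1. Apply Lemma 9. Stop if it returns fewer than $\eta N/(\rho k^2\kappa)$ groups.
2. Add the returned components to $\mathcal M$.
3. Scan $\mathcal M$ once, deleting each member whose gain is less than the current value of $\sum_{i\in J}\pi(n_i-1)$.

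Since $\pi(D)\ge\rho k$, no $n_i$ ever exceeds $D$. Consider the total gain of $\mathcal M$ minus $\sum_i\sum_{s=0}^{n_i-1}\pi(s)$. It starts at zero and never exceeds $\rho DN$. Each addition raises it by at least $\beta$, and no deletion lowers it. So there are $O(\kappa)$ iterations.

At the end, put $\pi^*=\sum_i\pi(n_i)$. Let $X$ be the union of a maximal disjoint family of groups with $c_J\le\mathrm{val}(J)-\eta$. The stopping rule gives $|X|\le\eta N/(\rho k)$. Every group either meets $X$ or has $\mathrm{val}(J)-c_J<\eta$. In both cases,

$$\rho|J|-\mathrm{pen}(J)-c_J\le\sum_{i\in J}\bigl(\pi(n_i)+\eta+\rho k\,[\![i\in X]\!]\bigr).$$

Summing against an optimal solution $x^*$ of PART gives

$$g^*:=\rho N-\mathrm{part}-\sum_Jx^*_J\,\mathrm{pen}(J)\le\pi^*+2\eta N .$$

Deletions only lower prices, so every member of $\mathcal M$ has gain at least $\sum_{i\in J}\pi(n_i-1)$. Moreover, $\pi(n_i)>0$ implies $n_i\ge(1-\eta)D$. The total gain of $\mathcal M$ divided by $D$ is therefore at least

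$$\frac1D\sum_in_i\bigl(\pi(n_i)-\eta\bigr)\ \ge\ (1-\eta)\pi^*-\eta N\ \ge\ g^*-\eta(\rho+3)N,$$

where we used $g^*\le\rho N$.

Give each member of $\mathcal M$ weight $1/D$. Complete this to a fractional partition $x$ with singletons, which have cost at most $\rho$ and no penalty. Then

$$\mathrm{cost}(x)+\sum_Jx_J\,\mathrm{pen}(J)\le\mathrm{part}+\sum_Jx_J^*\,\mathrm{pen}(J)+\eta(\rho+3)N .$$

Subtract $\sum_By_B(|B|-2)$ from both sides. The lemma follows from (5) and the feasibility of $x^*$. ∎

### 4.3 The algorithm

Let $Z_0=n^k/\eta$ and $T=\lceil\eta^{-2}\ln Z_0\rceil=O(\log n)$. At any time, let $v_B$ be the sum of $\mathrm{viol}_B$ over the solutions computed so far, and put

$$Z=Z_0+\sum_{B:\,v_B>0}(e^{\eta v_B}-1).$$

**Algorithm 2** (solving PART).

1. For $t=1,\dots,T$:
   - Let $H$ join any two terminals that share a group in the support of one of $x^1,\dots,x^{t-1}$.
   - Set $y^t_B=\rho N e^{\eta v_B}/Z$ if $v_B>0$, and $y^t_B=0$ otherwise.
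   - Compute $x^t$ by Lemma 10.
2. Let $\bar x$ be the average of the $x^t$, and let $\lambda=\max\{0,\max_Bv_B/T\}$.
3. Output $(1-\lambda)\bar x$ plus $\lambda$ times the partition into singletons.

*Proof of Theorem 2.* If $v_B>0$, then $|B|\ge3$, and $\mu(B)<2$ in some earlier solution. Any two terminals of $B$ share a group in that solution, so $B$ is a clique of $H$. By Lemma 10, $H$ has degrees $O(T)=O(\log n)$. We can therefore list its cliques of size at most $k$ and compute their values $v_B$ in near-linear time. The bounds on the running time and the support follow.

We have $\lambda\le1$. For $|B|\ge3$, the output has violation at most $(1-\lambda)\lambda+\lambda(2-|B|)\le0$. So it is feasible, and it costs at most $\mathrm{cost}(\bar x)+\lambda\rho N$.

Write $g^t_B=\mathrm{viol}_B(x^t)$, and note that $|\eta g^t_B|\le\eta k\le1$. In round $t$, a set with $v_B\le0$ increases $Z$ by at most $2\eta k$. A set with $v_B>0$ increases it by at most $e^{\eta v_B}(\eta g^t_B+\eta^2k^2)+\eta k$. There are at most $n^k\le\eta Z$ groups, and $\sum_{v_B>0}e^{\eta v_B}\le Z$. Hence $\ln Z$ grows by at most $\eta\langle y^t,g^t\rangle/(\rho N)+3\eta^2k^2$.

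At the end $\ln Z\ge\eta\lambda T$. Therefore

$$\lambda\rho N\le\frac1T\sum_t\langle y^t,g^t\rangle+\eta(1+3k^2)\rho N .$$

Adding the average of the inequalities from Lemma 10 gives

$$\mathrm{cost}(\bar x)+\lambda\rho N\le\mathrm{part}+8\eta\rho k^2N=\mathrm{part}+\varepsilon N/2\le(1+\varepsilon)\,\mathrm{part}.\qquad∎$$

## 5 From PART to Steiner trees

### 5.1 Rounding a feasible solution

We use the random process of [16]. Given a feasible $x$, each group $J$ rings at an independent exponential time of rate $x_J$. Let $Y_t$ be the union of the groups that have rung by time $t$. For a component $C$ on $J\cup\{r\}$ and a set $Y\subseteq U$, let $\phi_C(Y)$ be the least length of a set of edges of $C$ that connects each leaf in $J\setminus Y$ to a leaf in $Y\cup\{r\}$.

**Definition 11.** A number $\alpha$ is a *rounding constant* if

$$\int_0^\infty\mathbb E\,\phi_C(Y_t)\,dt\le\alpha\,\mathrm{cost}(C)$$

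for every feasible solution of PART, every group $J$ in its support, and every component $C$ on $J\cup\{r\}$.

The next proof combines three estimates. The first two are due to Li et al. [16, Section 5], who derive $1+1/e$ from them. The third uses the witness trees of Byrka et al. [7]. We include the arguments to show that they need only the feasibility of $x$.

**Lemma 12.** *The number $1.3441$ is a rounding constant.*

*Proof.* Root $C$ at $r$. For an edge $f$ of length $\ell_f$, let $B_f$ be the set of leaves below it. Put $c=\mathrm{cost}(C)$, $L=\sum_f\ell_f\,\sigma(B_f)$ and $p=e^{-t}$. Each terminal of $U$ lies outside $Y_t$ with probability $p$.

*First estimate.* Connect all of $J\setminus Y_t$ to $r$. This omits $f$ if a group containing $B_f$ has rung, which has probability $1-e^{-\sigma(B_f)t}\ge(1-p)\,\sigma(B_f)$. Hence

$$\mathbb E\,\phi_C(Y_t)\le c-(1-p)L .\tag{7}$$

*Second estimate.* View $C$ as a continuous tree, and grow balls of radius $z$ around its leaves. Call the connected pieces of their union *regions*. By Kruskal's algorithm, $\phi_C(Y)$ is at most twice the integral over $z$ of the number of regions with no leaf in $Y\cup\{r\}$.

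A region whose leaf set $B$ excludes $r$ is counted with probability $e^{-\mu(B)t}\le p$. For $t\ge1$, feasibility also gives

$$2e^{-\mu(B)t}\le\frac{2p}{\mu(B)}\le\frac{2p}{2-\sigma(B)}\le p\,(1+\sigma(B)).$$

If the region has at least two boundary points, assign $p$ to each. If it has only one, lying on the edge $f$, then $B=B_f$, and we assign $p(1+\sigma(B_f))$ to that point. As $z$ grows, the boundary points sweep $C$ once at unit speed. So

$$\mathbb E\,\phi_C(Y_t)\le p\,(c+L)\qquad\text{for }t\ge1.\tag{8}$$

*Third estimate.* Let each inner node choose one of its two children, uniformly and independently. Let $\mathrm{rep}(v)$ be the leaf reached from $v$ by following these choices. Route each $i\in J$ to $\mathrm{rep}(v)$, where $v$ is its lowest inner ancestor with $\mathrm{rep}(v)\ne i$. If there is no such ancestor, route $i$ to $r$. Following routes repeatedly leads to $r$. So the routes of the leaves in $J\setminus Y_t$ form a valid edge set.

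The edge at $r$ and each unchosen child edge carry one route. A chosen child edge carries one more route than the edge above it. The number of routes on an edge is thus stochastically dominated by a variable that equals $j\ge1$ with probability $2^{-j}$. By Harris's inequality, any $j$ given terminals all lie in $Y_t$ with probability at least $(1-p)^j$. Therefore

$$\mathbb E\,\phi_C(Y_t)\le c\sum_{j\ge1}2^{-j}\bigl(1-(1-p)^j\bigr)=\frac{2p}{1+p}\,c .\tag{9}$$

Let $p_0=\ln2-\frac12$, which is less than $1/e$. Integrate against $dp/p$, using (8) on $[0,p_0]$, (9) on $[p_0,\frac12]$ and (7) on $[\frac12,1]$. The terms in $L$ cancel, and we obtain

$$\Bigl(p_0+2\ln\frac{3/2}{1+p_0}+\ln2\Bigr)c\le1.3441\,c.\qquad∎$$

We derandomize the process by conditional expectations. A derandomization also appears in [16]; here we need its steps to be local.

**Lemma 13.** *Let $\alpha$ be a rounding constant, and let $x$ be the output of Theorem 2. A Steiner tree of cost at most $\alpha\,\mathrm{cost}(x)$ can be computed in deterministic near-linear time.*

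*Proof.* For each $J$ in the support, keep its cheapest known component $C$, and write $\phi_J=\phi_C$. Define $\Phi_J(Y)=\int_0^\infty\mathbb E\,\phi_J(Y\cup Y_t)\,dt$. This depends only on $Y\cap J$, and it vanishes if $J\subseteq Y$. Conditioning on the first ring that meets $J\setminus Y$ gives

$$\sum_{J'}x_{J'}\bigl(\Phi_J(Y)-\Phi_J(Y\cup J')\bigr)=\phi_J(Y).\tag{10}$$

Only $O(\log n)$ groups in the support meet $J$. So (10) determines all values of $\Phi_J$ in polylogarithmic time.

Let $\Phi=\sum_Jx_J\Phi_J$. Multiplying (10) by $x_J$ and summing gives

$$\sum_{J'}x_{J'}\bigl[\Phi(Y)-\Phi(Y\cup J')-\phi_{J'}(Y)\bigr]=0 .$$

The terms with $J'\subseteq Y$ vanish. So while $Y\neq U$, some $J'\not\subseteq Y$ in the support has a nonnegative bracket. Starting from $Y=\emptyset$, repeatedly choose such a $J'$, buy the edges attaining $\phi_{J'}(Y)$, and add $J'$ to $Y$. The bought edges connect $R$, and their total length is at most $\Phi(\emptyset)\le\alpha\,\mathrm{cost}(x)$.

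There are at most $N$ steps. A step changes the bracket only for groups that meet a group meeting $J'$, so it takes polylogarithmic time. Finally, apply Mehlhorn's algorithm [18] to the set of labels that the bought edges connect to $r$. This gives a tree in $G$ of no greater cost. ∎

### 5.2 General instances

Let $M$ be a minimum spanning tree of $R$ in the shortest path metric, of cost $\mathrm{mst}\le2\,\mathrm{opt}$. A *$z$-cluster* is a connected component of the forest on $R$ formed by the edges of $M$ of cost at most $z$. Fix an integer $h\ge3$. The *windows* of a shift $s\in\{0,\dots,h-1\}$ are the intervals $(a,b]=(2^{s+hj},2^{s+h(j+1)}]$, $j\in\mathbb Z$. We use three results of Li et al. [16].

- **(L1)** For each window $(a,b]$ and each $b$-cluster, contract each $a$-cluster inside it, and take the least cost of connecting the contracted vertices. Sum these costs over all windows of a shift and all their $b$-clusters. The average of this sum over the shifts is at most $(1+4/h)\,\mathrm{opt}$ [16, Lemma 3.2].
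- **(L2)** The non-root terminals of a rooted tree can be partitioned into sets spanned by edge-disjoint subtrees. Each set has between $\ell$ and $2\ell-2$ elements, except possibly one smaller set whose subtree contains the root [16, Lemma 4.1].
- **(L3)** The integrality gap of PART is at most $1.288$ [16, Section 1.1 and Appendix A]. In our notation, $\mathrm{opt}\le1.288\,\mathrm{part}$ on $\rho$-bounded instances when $k=2\ell-2$ and $\ell\ge3\rho$. Li et al. first cap all distances at the largest edge cost of $M$. This preserves $\mathrm{opt}$ [16, Lemma 2.3] and can only decrease $\mathrm{part}$.

On a $\rho$-bounded instance with $k=2\ell-2$, apply (L2) to an optimal tree and join each subtree to $r$. This gives

$$\mathrm{part}\le\mathrm{opt}+\rho N/\ell\le(1+2\rho/\ell)\,\mathrm{opt}.\tag{11}$$

The reduction in [16] uses a copy of $G$ for every cluster, which is too slow for us. We use one copy for each window.

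*Proof of Theorem 3.* Fix a shift. Buy the edges of $M$ whose costs lie in windows with $b<\mathrm{mst}/(hn)$. They cost at most $\mathrm{mst}/h$ in total. Only $O(\log n)$ other windows contain the cost of an edge of $M$.

For each such window $(a,b]$, form an instance $I$ by contracting every $a$-cluster of $G$ to a terminal. Choose one of these terminals as the root, and join it to all others by new edges of cost $b$. Distinct $a$-clusters are at distance more than $a$. So, after dividing all costs by $a$, the instance $I$ is $2^h$-bounded.

Steiner trees for these instances combine into one for $G$. Suppose the tree for the window $(a,b]$ uses $g$ new edges. Deleting them leaves at most $g+1$ pieces. Adding at most $g$ edges of $M$, each of cost at most $b$, puts every $b$-cluster inside one piece. This does not increase the cost. By induction over the windows, the union of all these edges connects $R$. Mehlhorn's algorithm, applied to their endpoints, gives a tree in $G$ of no greater cost. In particular, every shift satisfies

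$$\mathrm{opt}\le\mathrm{mst}/h+\sum_I\mathrm{opt}(I).\tag{12}$$

Conversely, $\mathrm{opt}(I)$ is at most the contribution of its window to (L1), plus $b$ for each edge of $M$ of cost greater than $b$. Each power of two occurs as $b$ in exactly one shift. Over all shifts, the extra terms therefore sum to at most $2\,\mathrm{mst}\le4\,\mathrm{opt}$. So some shift has $\sum_I\mathrm{opt}(I)\le(1+8/h)\,\mathrm{opt}$.

Apply Theorem 2 to every instance $I$, with $\rho=2^h$, $\ell=h\rho$, $k=2\ell-2$ and accuracy $1/h$. Call the solution $x_I$. By (11), some shift has

$$\sum_I\mathrm{cost}(x_I)\le(1+O(1/h))\,\mathrm{opt},$$

where the hidden constant is absolute.

For (a), round each $x_I$ by Lemma 13, combine the trees, and keep the best shift. For any rounding constant $\alpha$, the result costs at most $(\alpha+O(1/h))\,\mathrm{opt}$. By Lemma 12, this is at most $1.345\,\mathrm{opt}$ when $h$ is a sufficiently large constant.

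For (b), output the minimum over all shifts of $\mathrm{mst}/h+1.288\sum_I\mathrm{cost}(x_I)$. By (12) and (L3), this is at least $\mathrm{opt}$. It is at most $(1.288+\varepsilon)\,\mathrm{opt}$ when $h$ is large enough in terms of $\varepsilon$.

In both cases we solve $O(\log n)$ instances with $O(m)$ edges each, so the total time is near-linear. ∎

## 6 Final remarks

The relaxations behind the ratios $\ln4$ and $1.288$ can both be solved to any fixed accuracy in near-linear time, without enumerating their variables. These are asymptotic results. The dependence on $\varepsilon$ in Theorem 1 is doubly exponential, and the constants in Theorem 3 are far too large for practical use. On Steiner claw-free instances, the method of [11] has the further advantage of being exact.

A gap remains between the trees we construct and the value we estimate.

**Question.** What is the smallest rounding constant in the sense of Definition 11?

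Li et al. obtain $1.288$ from a finer analysis of the same random process. If that analysis holds in the form of Definition 11, then the proof of Theorem 3(a) gives a $(1.288+\varepsilon)$-approximate tree in near-linear time. We have not established this here.

## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4), 1995.

[2] A. Andoni, C. Stein, and P. Zhong. Parallel approximate undirected shortest paths via low hop emulators. In *STOC*, 2020.

[3] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

[4] Y. Bartal and L.-A. Gottlieb. Near-linear time approximation schemes for Steiner tree and forest in low-dimensional spaces. arXiv:1904.03611.

[5] D. P. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. *Annals of Operations Research*, 14, 1988.

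[6] A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM Journal on Computing*, 26(3), 1997.

[7] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *Journal of the ACM*, 60(1), 2013.

[8] J. Byrka, F. Grandoni, and V. Traub. The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. In *FOCS*, 2024.

[9] L. Cai, S. M. Chan, and S. O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. In *IWPEC*, 2006.

[10] D. Chakrabarty, J. Könemann, and D. Pritchard. Hypergraphic LP relaxations for Steiner trees. In *IPCO*, 2010. arXiv:0910.0281.

[11] A. E. Feldmann, J. Könemann, N. Olver, and L. Sanità. On the equivalence of the bidirected and hypergraphic relaxations for Steiner tree. *Mathematical Programming*, 160, 2016.

[12] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37(2), 2007.

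[13] M. X. Goemans, N. Olver, T. Rothvoß, and R. Zenklusen. Matroids and integrality gaps for hypergraphic Steiner tree relaxations. In *STOC*, 2012.

[14] I. Hajiaghayi and M. Hajiaghayi. From Steiner forest to Steiner tree: breaking the ln 4 barrier. arXiv:2612.21415, 2026.

[15] J. Könemann, D. Pritchard, and K. Tan. A partition-based relaxation for Steiner trees. *Mathematical Programming*, 127(2), 2011.

[16] A. Li, J. Zeng, I. Zhang, and S. Zhang. An improved Steiner tree approximation algorithm. arXiv:2612.27841, 2026.

[17] J. Li. Faster parallel algorithm for approximate shortest path. In *STOC*, 2020.

[18] K. Mehlhorn. A faster approximation algorithm for the Steiner problem in graphs. *Information Processing Letters*, 27(3), 1988.

[19] M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *FOCS*, 1995.

[20] P. Paschmanns and V. Traub. The bidirected cut relaxation for Steiner tree: better integrality gap bounds and the limits of moat growing. arXiv:2602.19879, 2026.

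[21] V. Rozhoň ⓡ C. Grunau ⓡ B. Haeupler ⓡ G. Zuzic ⓡ J. Li. Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms. In *STOC*, 2022. arXiv:2204.05874.

[22] J. Sherman. Generalized preconditioning and undirected minimum-cost flow. In *SODA*, 2017.

[23] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.

[24] V. Traub and R. Zenklusen. Local search for weighted tree augmentation and Steiner tree. In *SODA*, 2022.

[25] R. Vicari. Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912, 2020.

[26] A. Zelikovsky. An 11/6-approximation algorithm for the network Steiner problem. *Algorithmica*, 9, 1993.
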